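# Optimal Source Sparsity of Distributionally Robust Individualized Treatment Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributionally robust treatment rule of Cui, Su and Zhao (2026) treats a patient when a weighted sum of $K$ source-specific treatment effects is positive. We ask how many sources such a rule must retain to stay nearly optimal against the whole uncertainty set, including the sources it discards. Best subset selection can lose a constant amount of worst-case value even when it discards only one source. We prove that suitably chosen weights on $k$ sources lose at most a constant multiple of
$$(1-\delta)\,k^{-\tau/p}\min\Big\{1,\sqrt{\log(eK/k)/k}\Big\},$$
where $\delta$ is the weight on prior information and $\tau\ge0$ is the smoothness of the effects in $p$ covariates. This rate is sharp whenever $K\ge256k$. It requires that ties have probability zero, but no margin, density or eigenvalue bound. A randomly perturbed linear program attains it up to logarithmic factors.

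## 1 Introduction

Individualized treatment rules (ITRs) are often learned from several sources and then applied to a population that matches none of them. A common safeguard is to optimize the worst case over mixtures of the sources. The solution then combines one fitted model per source. When the sources are hospitals, time periods or intersecting demographic groups, there may be very many models to maintain and to evaluate for each patient.

Several methods have this structure. Shi et al. (2018) studied maximin linear rules. Wang, Bühlmann and Guo (2023) and Zhang, Huang and Imai (2024) obtained robust predictors and robust conditional average treatment effects (CATEs) as weighted averages of source models. Carranza and Athey (2024) and Mandal (2026) studied policy learning that is robust across sources or groups. Cui, Su and Zhao (2026) introduced the prior information-based distributionally robust ITR (PDRO-ITR), and showed that it thresholds a weighted sum of source CATEs. To our knowledge, the number of terms that this closed form needs has not been studied.

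The closest results concern sparse strategies in games. Sampling from an optimal mixture preserves the value of a game (Maurey, in Pisier, 1981; Althöfer, 1994; Lipton and Young, 1994; Moran and Yehudayoff, 2016). A closed-form ITR, however, is the exact *best response* to a mixture, and the best response to a nearly optimal mixture can be poor. Boosting and Frank–Wolfe methods give sparse scores with a soft threshold, and hence randomized rules (Trevisan, Tulsiani and Vadhan, 2009; Jaggi, 2013). Purification removes the randomization but does not preserve the closed form (Dvoretzky, Wald and Wolfowitz, 1951). Games of low rank have exact solutions with small support (Lipton, Markakis and Mehta, 2003), but source CATEs are typically linearly independent.

This paper determines the cost of sparsity for the deterministic closed form. There are three contributions.

(i) *A bound for each problem:* The loss from keeping $k$ sources is controlled by a Kolmogorov width of the set of attainable source values. The proof uses a fixed point in place of sampling.

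(ii) *Sharp rates:* We obtain matching upper and lower bounds in $k$, $K$ and $\delta$, including the logarithm, for bounded CATEs and for every Hölder class.

(iii) *Computation:* Adding independent exponential offsets to the PDRO objective makes its exact minimizers sparse, at a nearly optimal cost.

Section 2 fixes notation. Section 3 explains why subset selection fails and gives the width bound. Section 4 describes the algorithm, Section 5 states the rates, and Section 6 lists what remains open. All proofs are in the Supplementary Materials. We report no numerical experiments.

## 2 Preliminaries

There are $K\ge2$ sources. Source $s$ has CATE $C_s(x)$ and membership probability $\omega_s(x)=\Pr(S=s\mid X=x)$. Let $P$ be the target covariate distribution, $E$ its expectation, and $\mathcal P$ the probability simplex in $\mathbb R^K$. Fix $\delta\in[0,1)$. The distributions in the uncertainty set of Cui et al. (2026) have CATEs
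$$f_\rho=\sum_{s=1}^K\{\delta\omega_s+(1-\delta)\rho_s\}C_s=\sum_{s=1}^K\rho_sg_s,\qquad \rho\in\mathcal P,$$
where $g_s=\delta\bar C+(1-\delta)C_s$ and $\bar C=\sum_s\omega_sC_s$.

A rule is a measurable map $d:\mathcal X\to[0,1]$ giving the probability of treatment. Its worst-case value, relative to treating nobody, is
$$V(d)=\min_{\rho\in\mathcal P}E(f_\rho d)=\min_sE(g_sd).$$
Put $V^*=\sup_dV(d)$. A *closed-form rule* is a rule $d_\rho=\mathbb I(f_\rho>0)$. We assume the following.

- **(C1)** $|C_s|\le1$ for every $s$.
- **(C2)** $P\{f_\rho(X)=0\}=0$ for every $\rho\in\mathcal P$.

Condition (C2) holds whenever every $f_\rho(X)$ has a density. Some such condition is needed even without sparsity. For example, take $\delta=0$, two equally likely covariate values, $C_1=(1,0)$ and $C_2=(-1,1)$. Then $V^*=1/4$, while every deterministic rule has value at most $0$.

Let $G(\rho)=E(f_\rho)_+$, and let $y(d)\in\mathbb R^K$ have coordinates $y_s(d)=E(C_sd)$. Since $V^*\le G(\rho)=E(f_\rho d_\rho)$ for every $\rho$,
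$$V^*-V(d_\rho)\le(1-\delta)\Big\{\rho^\top y(d_\rho)-\min_sy_s(d_\rho)\Big\}.\tag{1}$$
Under (C2), $G$ has partial derivatives $E(g_sd_\rho)$. The right side of (1) therefore vanishes at a minimizer $\rho^*$ of $G$, and $V^*=G(\rho^*)$. The rule $d_{\rho^*}$ is the PDRO-ITR.

The function $\bar C$ is the CATE of the pooled source population and can be fitted as one model. Apart from it, $d_\rho$ uses only the sources with $\rho_s>0$, whose number we denote by $\|\rho\|_0$. The quantity of interest is
$$R_k=\inf\{V^*-V(d_\rho):\rho\in\mathcal P,\ \|\rho\|_0\le k\}.$$
The worst case in $V$ still ranges over all $K$ sources.

## 3 Methodology

### 3.1 Motivating example

The natural way to select $k$ sources is to minimize $G$ subject to $\|\rho\|_0\le k$. This can fail however large $k$ is.

**Proposition 1.** *For every $k\ge2$ and every sufficiently small $\theta>0$, there is a problem with $K=k+1$ and $\delta=0$, satisfying (C1) and (C2), in which every minimizer $\rho$ of $G$ subject to $\|\rho\|_0\le k$ satisfies*
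$$G(\rho)\le V^*+\theta\qquad\text{and}\qquad V(d_\rho)\le V^*-1/16.$$

In the example, the retained CATEs almost cancel. The rule follows the sign of the small remainder, and that sign harms the discarded source.

### 3.2 Sparse distributionally robust ITRs

By (1), it suffices to find sparse weights supported on sources that are nearly worst off *under the rule those weights produce*. This is a fixed point problem. Define the Kolmogorov width
$$W_m=\inf_{\dim L\le m}\ \sup_d\ \inf_{z\in L}\|y(d)-z\|_\infty,$$
where $L$ ranges over linear subspaces of $\mathbb R^K$ and $d$ over all rules.

**Theorem 1.** *Under (C1) and (C2), $R_k\le2(1-\delta)W_{k-1}$ for every $k\ge1$.*

The proof approximates the value vectors by a subspace of dimension $k-1$ and triangulates that subspace. Each vertex is labeled with its worst source. Interpolating the labels gives a continuous choice of nearly worst mixtures, each involving at most $k$ sources, and Brouwer's theorem then applies. Combining widths with topological arguments is classical in approximation theory (Tikhomirov, 1960).

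If the CATEs span a space of dimension $m$, then $W_m=0$, and we recover the low-rank conclusion $R_{m+1}=0$. Section 5 shows that the width is small without any rank assumption.

## 4 Estimation procedure for a sparse PDRO-ITR

Theorem 1 does not supply an efficient algorithm. The following procedure uses unlabeled target covariates $X_1,\dots,X_N$ and one linear program.

**Step 1: Estimation of the CATEs.** From the source data, estimate $C_s$ by $\widehat C_s$ and $\bar C$ by $\widetilde C$, all with values in $[-1,1]$. Put $\widehat g_s=\delta\widetilde C+(1-\delta)\widehat C_s$ and $\widehat f_\rho=\sum_s\rho_s\widehat g_s$.

**Step 2: Random offsets.** Independently of the data, draw independent exponential variables $b_1,\dots,b_K$ with mean $\eta$.

**Step 3: Selection of the weights.** Solve
$$\widehat\rho\in\arg\min_{\rho\in\mathcal P}\Big[\frac1N\sum_{i=1}^N\{\widehat f_\rho(X_i)\}_+-(1-\delta)\sum_{s=1}^Kb_s\rho_s\Big].\tag{2}$$
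Return the rule $\widehat d=\mathbb I(\widehat f_{\widehat\rho}>0)$.

The offsets are drawn once, so the returned rule is deterministic. Problem (2) has no sparsity constraint. Its solutions are sparse because the offsets prevent many sources from being tied for the worst value.

## 5 Theoretical Results

For $\tau>0$, let $\mathcal H^\tau$ be the unit ball of the Hölder space of order $\tau$ on $[0,1]^p$, with a norm that dominates the supremum norm. Let $\mathcal H^0$ consist of all measurable functions bounded by one. We use two more conditions.

- **(C3)** $\mathcal X=[0,1]^p$ and $C_s\in\mathcal H^\tau$ for every $s$.
- **(C4)** The $X_i$ are independent draws from $P$, independent of Step 1, and $P\{\widehat f_\rho(X)=0\}=0$ for every $\rho\in\mathcal P$.

When $\tau=0$, Condition (C3) imposes no smoothness, and the upper bound below holds on any covariate space. Condition (C4) asks that the fitted scores also have no ties.

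**Theorem 2.** *Let $\tau\ge0$ and define*
$$\varepsilon(k,K)=k^{-\tau/p}\min\Big\{1,\sqrt{\log(eK/k)/k}\Big\}.$$
*There are constants $c_1,c_2>0$, depending only on $\tau$ and $p$, such that the following hold for every $\delta\in[0,1)$.*

*(a) Under (C1)–(C3), $R_k\le c_2(1-\delta)\varepsilon(k,K)$ for $1\le k\le K$.*

*(b) If $K\ge256k$, some problem satisfying (C1)–(C3) has $R_k\ge c_1(1-\delta)\varepsilon(k,K)$.*

To interpret this, suppose a loss of $(1-\delta)\epsilon$ is acceptable, with $\epsilon$ small and $K\epsilon^2$ large. For bounded CATEs, the number of sources that is sufficient, and in the worst case necessary, is of order
$$\epsilon^{-2}\log(K\epsilon^2).$$
In contrast, sampling $\epsilon^{-2}$ sources from $\rho^*$ already approximates the *number* $V^*$ to this accuracy. The logarithm is therefore the exact additional cost of obtaining the *rule*. For $\tau>0$, an order of $\epsilon^{-p/\tau}$ sources suffices however large $K$ is.

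The analysis of the algorithm rests on a bound for ties that holds simultaneously over a Euclidean ball.

**Lemma 1.** *Let $u_1,\dots,u_K\in\mathbb R^N$ have norm at most one and lie within distance $r>0$ of a subspace of dimension at most $m$. Let $b_1,\dots,b_K$ be independent exponential variables with mean $\eta\le1$, and let $\nu\in(0,1)$. Outside an event of probability at most $\nu$, the following holds. If $\max_sb_s\le1$, then for every $v$ with $\|v\|_2\le1$, the number of indices attaining $\min_s(u_s^\top v-b_s)$ is at most*
$$k_\eta=\Big\lceil27\Big\{\frac{2r^2}{\eta^2}+(m+1)\log\frac{17}\eta+\log\frac1\nu\Big\}\Big\rceil.\tag{3}$$

The bound depends on neither $K$ nor $N$. Miller, Peng and Xu (2013) used exponential shifts to limit near-ties for a fixed vector. To obtain uniformity we borrow the Gaussian change of measure from PAC-Bayes margin bounds (Langford and Shawe-Taylor, 2002). Jiang (2026) obtains exact sparsity from a different random perturbation, in mixture likelihood estimation.

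**Theorem 3.** *Assume (C1) and (C4), and condition on Step 1. Suppose all $\widehat C_s$ lie within $r>0$, in supremum norm, of a linear space of dimension $m$; this always holds with $m=0$ and $r=1$. Let $0<\nu<1/3$ and $\eta\log(K/\nu)\le1$. With probability at least $1-3\nu$, every solution of (2) satisfies $\|\widehat\rho\|_0\le k_\eta$ and*
$$V^*-V(\widehat d)\le(1-\delta)\eta\log\frac K\nu+2\Delta+c\sqrt{\frac{k_\eta\log(KN)}N},$$
*where $\Delta=\max_sE|\widehat g_s-g_s|$ and $c$ is an absolute constant.*

The first term is the cost of sparsity. The other two are estimation errors, which we do not claim to be optimal. Fix $\nu$ and a sufficiently large budget $k$.

- For bounded CATEs, taking $\eta\asymp k^{-1/2}$ meets the budget. The first term is then of order $(1-\delta)k^{-1/2}\log K$.
- If $\widehat C_s\in\mathcal H^\tau$, take $m\asymp k/\log k$, $r\asymp m^{-\tau/p}$ and $\eta\asymp r/\sqrt k$. The first term is then of order $(1-\delta)k^{-\tau/p-1/2}(\log k)^{\tau/p}\log K$.

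Both match Theorem 2 up to logarithmic factors.

## 6 Discussion

The closed form of the PDRO-ITR can be compressed to logarithmically many sources at any fixed accuracy while remaining deterministic and robust to all of them. Theorem 2 gives the exact order of the loss. The weights must be chosen for the rule they induce, since Proposition 1 shows that a nearly optimal objective value is not enough.

Two questions remain open. First, for bounded CATEs our polynomial-time guarantee has $\log K$ where the optimal bound has $\sqrt{\log(eK/k)}$. We do not know whether an efficient algorithm can close this gap. Second, the lower bound does not cover $k>K/256$, where a constant fraction of the sources is retained.

## Supplementary Materials

### S1. Proof of Proposition 1

Index the sources by $0,\dots,k$. Let $X=(T,U_0,\dots,U_k)$ have independent components, with $T$ uniform on $\{0,1\}$ and each $U_j$ uniform on $[-1,1]$. When $T=0$, set every CATE equal to one. When $T=1$, set
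$$C_j=U_j\quad(1\le j\le k),\qquad C_0=-\frac1k\sum_{j=1}^{k-1}U_j-\theta(U_0+U_k).$$
For $0<\theta\le1/(2k)$, (C1) holds. On $\{T=1\}$ every $f_\rho$ is a nonzero linear form in the $U_j$, so (C2) holds. The rule $\mathbb I(T=0)$ shows that $V^*\ge1/2$. By symmetry,
$$G(\rho)=\tfrac12+\tfrac14E(|f_\rho|\mid T=1).$$

At $\theta=0$, the unique minimizer of $G$ is $\rho^\circ=(k,1,\dots,1,0)/(2k-1)$, which has $k$ nonzero entries. As $\theta\to0$, $G$ converges uniformly, so all constrained minimizers converge to $\rho^\circ$. For small $\theta$, every such minimizer $\rho$ therefore has support $\{0,\dots,k-1\}$ and $\rho_0>1/2$. Also $G(\rho)\le G(\rho^\circ)\le1/2+\theta\le V^*+\theta$.

Put $\gamma=G(\rho)-1/2$. Conditioning on $(U_0,U_k)$ and applying Jensen's inequality gives
$$\gamma\ge\tfrac14\rho_0\theta\,E|U_0+U_k|\ge\theta/12,$$
since $E|U_0+U_k|=2/3$. Let $a_j=E(C_jd_\rho T)=y_j(d_\rho)-1/2$. The first-order conditions on the support give $a_0=\dots=a_{k-1}=\gamma$. As $\rho_k=0$, the rule is symmetric in $U_0$ and $U_k$. The definition of $C_0$ then yields
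$$\gamma=-\frac{k-1}k\gamma-2\theta a_k.$$
Hence $a_k\le-3\gamma/(4\theta)\le-1/16$, and $V(d_\rho)\le1/2+a_k\le V^*-1/16$. ∎

### S2. Proof of Theorem 1

Fix $w>W_{k-1}$ and $\gamma>0$. Choose a subspace $L$ of dimension at most $k-1$ such that every $y(d)$ is at $\ell_\infty$ distance less than $w$ from $L$.

*Approximation.* By (C2) and dominated convergence, $Y(\rho)=y(d_\rho)$ is continuous on $\mathcal P$. The sets $\{\rho:\|Y(\rho)-z\|_\infty<w\}$, for $z\in L$, form an open cover of $\mathcal P$. Take a finite subcover with centers $z_i$ and a subordinate partition of unity $\lambda_i$. Then $Z(\rho)=\sum_i\lambda_i(\rho)z_i$ is a continuous map into $L$ with $\|Z(\rho)-Y(\rho)\|_\infty<w$.

*Selection.* Take a locally finite triangulation of $L$ whose simplices have $\ell_\infty$ diameter at most $\gamma$. For each vertex $v$, choose $s(v)\in\arg\min_sv_s$, and let $\Psi(v)\in\mathcal P$ be the point mass at $s(v)$. Extend $\Psi$ affinely on each simplex. The resulting map $\Psi:L\to\mathcal P$ is continuous. Each simplex has at most $k$ vertices, so $\|\Psi(z)\|_0\le k$. If $\Psi_s(z)>0$, then $s=s(v)$ for a vertex $v$ within $\gamma$ of $z$, and so
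$$z_s\le v_s+\gamma=\min_jv_j+\gamma\le\min_jz_j+2\gamma.$$

*Fixed point.* Brouwer's theorem gives $\rho\in\mathcal P$ with $\rho=\Psi(Z(\rho))$. This vector has at most $k$ nonzero entries, and each $s$ in its support satisfies
$$Y_s(\rho)\le\min_jY_j(\rho)+2w+2\gamma.$$
By (1), $R_k\le2(1-\delta)(w+\gamma)$. Let $w\downarrow W_{k-1}$ and $\gamma\downarrow0$. ∎

### S3. Proof of Theorem 2(a)

We use the following theorem of Carl and Pajor (1988). There is an absolute constant $c_0$ such that, for any vectors $e_1,\dots,e_K$ in a Hilbert space and any $1\le m\le K$, some subspace $M\subset\mathbb R^K$ of codimension less than $m$ satisfies
$$\Big\|\sum_s\beta_se_s\Big\|\le c_0\sqrt{\frac{\log(1+K/m)}m}\ \max_s\|e_s\|\ \|\beta\|_1\qquad(\beta\in M).\tag{4}$$

For $k\le2$, the claim follows from $W_{k-1}\le1$. Otherwise let $m=\lfloor(k-1)/2\rfloor$, so that $m\ge k/4$. Piecewise Taylor approximation gives a function space $F$ of dimension at most $m$ and decompositions
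$$C_s=\phi_s+e_s,\qquad\phi_s\in F,\qquad\|e_s\|_\infty\le r:=c(\tau,p)\,m^{-\tau/p}.$$
When $\tau=0$ or $m$ is below a constant, we may take $F=\{0\}$.

As $d$ varies, the vectors $(E(\phi_sd))_s$ lie in a fixed subspace $L_1$ of dimension at most $m$. The remainder $y'(d)=(E(e_sd))_s$ has $\ell_\infty$ norm at most $r$. Apply (4) in $L_2(P)$. Since $\|d\|_{L_2(P)}\le1$, duality and the Cauchy–Schwarz inequality give
$$\inf_{z\in M^\perp}\|y'(d)-z\|_\infty=\sup_{\beta\in M,\ \|\beta\|_1\le1}E\Big(d\sum_s\beta_se_s\Big)\le c_0r\sqrt{\frac{\log(1+K/m)}m}.$$
The space $L_1+M^\perp$ has dimension at most $k-1$. Therefore
$$W_{k-1}\le r\min\Big\{1,\ c_0\sqrt{\log(1+K/m)/m}\Big\},$$
and Theorem 1 completes the proof. ∎

### S4. Proof of Theorem 2(b)

We divide the population into small cells. A sparse score will be unable to split most of them, while any rule that leaves most cells unsplit will harm some source. The second property comes from a matrix of large discrepancy, in the spirit of Spencer (1985).

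*Step 1: the matrix.* Put
$$\ell=\min\Big\{k,\Big\lfloor\log_2\frac K{128k}\Big\rfloor\Big\},\qquad q=\lceil2k/\ell\rceil,\qquad n=\ell q.$$
Then $\ell\ge1$, $q\le2k$ and $2k\le n\le3k$.

There are $J=64q$ vectors $h_j\in\{-1,1\}^q$ such that
$$\frac1J\sum_{j=1}^J|h_j^\top z|\ge\frac14\|z\|_2\qquad(z\in\mathbb R^q).\tag{5}$$
To see this, draw them independently and uniformly. For a unit vector $z$, the variable $h_1^\top z$ has second moment $1$ and fourth moment at most $3$, so its mean absolute value is at least $3^{-1/2}$. Symmetrization and contraction give
$$\mathbb E\sup_{\|z\|_2=1}\Big\{\mathbb E|h_1^\top z|-\frac1J\sum_j|h_j^\top z|\Big\}\le2\sqrt{q/J}=\frac14.$$
Since $3^{-1/2}-1/4>1/4$, some realization satisfies (5).

Form the vectors $(\sigma_1h_j,\dots,\sigma_\ell h_j)\in\mathbb R^n$ for all $\sigma\in\{-1,1\}^\ell$ and $j\le J$. There are at most $2^\ell J\le K$ of them. Repeat some to obtain $K$ rows $u_1,\dots,u_K$.

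Call $z\in[-1,1]^n$ *half-integral* if at least $n/2$ of its entries equal $\pm1$. Split such a vector into blocks $z^1,\dots,z^\ell$ of length $q$. By (5) and $\|z^t\|_2\le\sqrt q$,
$$-\min_su_s^\top z=\max_j\sum_{t=1}^\ell|h_j^\top z^t|\ge\frac14\sum_t\|z^t\|_2\ge\frac{\|z\|_2^2}{4\sqrt q}\ge\frac n{8\sqrt q}.$$
Now move each matrix entry by at most $1/(16\sqrt q)$, staying in $[-1,1]$, so that every $k\times k$ minor is nonzero. This is possible because each minor vanishes on a null set. The new rows, still denoted by $u_s$, satisfy
$$\min_su_s^\top z\le-\frac n{16\sqrt q}\qquad\text{for all half-integral }z.\tag{6}$$

If $\rho\in\mathcal P$ and $\|\rho\|_0\le k$, the condition on minors implies that $\sum_s\rho_su_s$ has at most $k-1$ zero entries. Its $k$th smallest absolute entry is thus a positive continuous function on a compact set of weights, and is bounded below by some $\mu>0$. Hence at least $n-k+1\ge n/2$ entries have absolute value at least $\mu$.

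*Step 2: the treatment problem.* Choose disjoint cubes $Q_0,\dots,Q_n$ in $[0,1]^p$, where $Q_0$ has side $1/3$ and the others have a common side of order $n^{-1/p}$. Let $B_i$ be the cube concentric with $Q_i$ and of half its side. Let $\psi_i$ be a rescaled copy of a fixed smooth bump, with values in $[0,1]$, supported in $Q_i$ and equal to one on $B_i$. Let $P$ put mass $1/2$ uniformly on $B_0$ and mass $1/(2n)$ uniformly on each other $B_i$.

Put $a=n^{-\tau/p}$ and $\bar u_s=n^{-1}\sum_iu_{si}$, and define
$$\varphi_s(x)=\lambda\Big\{\Big(1-\frac{a\bar u_s}2\Big)\psi_0(x)+a\sum_{i=1}^nu_{si}\psi_i(x)\Big\}+\kappa x_1^{\,s}.$$
For a small $\lambda>0$ depending only on $(\tau,p)$, the first term belongs to $\frac12\mathcal H^\tau$. Choose $\kappa>0$ so small that the last term does too for all $s\le K$, and that
$$\kappa<\lambda a\min\{\mu,\ 1/(128\sqrt q)\}.$$

Take $\omega_s\equiv1/K$ and $C_s=(\varphi_s-\delta\bar\varphi)/2$, where $\bar\varphi=K^{-1}\sum_s\varphi_s$. Then (C1) and (C3) hold, and $g_s=(1-\delta)\varphi_s/2$. On each $B_i$, every $f_\rho$ is a nonconstant polynomial in $x_1$, so (C2) holds.

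*Step 3: the loss.* For a rule $d$ equal to one on $B_0$, put $z_i=2E(d\mid B_i)-1$ for $1\le i\le n$. Direct integration gives
$$0\le E(\varphi_sd)-\lambda\Big(\frac12+\frac a{4n}u_s^\top z\Big)\le\kappa.\tag{7}$$
Treating half of each small cube gives $z=0$, so $V^*\ge(1-\delta)\lambda/4$.

Now let $\|\rho\|_0\le k$. All $\varphi_s$ are positive on $B_0$, so $d_\rho=1$ there. Since $\kappa<\lambda a\mu$, Step 1 shows that $d_\rho$ is constant on at least $n/2$ of the small cubes. Its vector $z$ is therefore half-integral. By (6) and (7),
$$V^*-V(d_\rho)\ge\frac{1-\delta}2\Big(\frac{\lambda a}{64\sqrt q}-\kappa\Big)\ge\frac{(1-\delta)\lambda a}{256\sqrt q}.$$
Finally, $a\ge(3k)^{-\tau/p}$ and $1/q\ge\ell/(3k)$. Since $K\ge256k$, the integer $\ell$ is at least an absolute constant times $\min\{k,\log(eK/k)\}$. This gives the stated bound. ∎

### S5. Proof of Lemma 1

*Step 1: a test function.* Define
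$$H(t)=\begin{cases}-1,&t<-\eta,\\ 0.3,&-\eta\le t\le0,\\ 0,&t>0.\end{cases}$$
For every real $a$,
$$\mathbb Ee^{H(a-b_s)}-1=\frac{e^{-a/\eta}}\eta\int_{-\infty}^a\{e^{H(t)}-1\}e^{t/\eta}\,dt\le0.\tag{8}$$
Indeed, the integrand is first negative and then nonnegative, and its integral over $\mathbb R$ is $\eta(1-e^{-1})(e^{0.3}-1-e^{-1})<0$.

Let $\bar H(a)=\mathbb EH(a+\eta Z/2)$, where $Z$ is standard normal with distribution function $\Phi$. Then
$$\bar H(a)=0.3\,\Phi(-2a/\eta)-1.3\,\Phi(-2a/\eta-2).$$
By log-concavity, $\Phi(x-2)/\Phi(x)\le\Phi(-2)/\Phi(0)<0.046$ for $x\le0$. Thus $\bar H(a)\ge0.24\,\Phi(-2a/\eta)$ for $a\ge0$. As $0.24\,\Phi(-1)>1/27$,
$$\bar H\ge0\ \text{ on }[0,\infty),\qquad\bar H\ge1/27\ \text{ on }[0,\eta/2].\tag{9}$$

*Step 2: a uniform bound.* Let $F$ be the given subspace. Write $u_s=\phi_s+e_s$, where $\phi_s$ is the orthogonal projection on $F$, so that $\|\phi_s\|_2\le1$ and $\|e_s\|_2\le r$. Let $\mathcal N$ be an $\eta/8$-net of the unit ball of $F$ with at most $(17/\eta)^m$ points. Let $\mathcal T$ be the set of multiples of $\eta/4$ in $[-2-3\eta/8,\ 1+\eta/8]$, so that $|\mathcal T|\le17/\eta$.

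Put $\sigma=\eta/(2r)$. Take independent variables $\xi\sim N(0,\sigma^2I_N)$ and $\xi'_s\sim N(0,\eta^2/4-\sigma^2\|e_s\|_2^2)$. Each $e_s^\top\xi+\xi'_s$ then has variance $\eta^2/4$. Define
$$A=\sum_{v'\in\mathcal N}\sum_{t\in\mathcal T}\mathbb E_{\xi,\xi'}\exp\Big\{\sum_sH(\phi_s^\top v'+e_s^\top\xi+\xi'_s-t-b_s)\Big\}.$$
By (8), independence of the $b_s$ and Fubini's theorem, $\mathbb E_bA\le(17/\eta)^{m+1}$. With probability at least $1-\nu$, therefore, $A\le(17/\eta)^{m+1}/\nu$. We work on this event.

For probability measures $Q$ and $Q_0$ and a bounded function $h$, the Donsker–Varadhan inequality states that $\mathbb E_Qh\le\mathrm{KL}(Q\|Q_0)+\log\mathbb E_{Q_0}e^h$. Shifting the mean of $\xi$ to $v$ has divergence $\|v\|_2^2/(2\sigma^2)$. Hence, simultaneously for all $\|v\|_2\le1$, $v'\in\mathcal N$ and $t\in\mathcal T$,
$$\sum_s\bar H(\phi_s^\top v'+e_s^\top v-t-b_s)\le\frac{2r^2}{\eta^2}+(m+1)\log\frac{17}\eta+\log\frac1\nu.\tag{10}$$

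*Step 3: counting ties.* Given $v$, choose $v'\in\mathcal N$ within $\eta/8$ of its projection on $F$. Each $a_s=\phi_s^\top v'+e_s^\top v-b_s$ is within $\eta/8$ of $u_s^\top v-b_s$. Let $t$ be the largest multiple of $\eta/4$ not exceeding $\min_sa_s$. If $\max_sb_s\le1$, then $t\in\mathcal T$.

All the numbers $a_s-t$ are nonnegative, and $a_s-t\le\eta/2$ whenever $s$ minimizes $u_s^\top v-b_s$. By (9), the left side of (10) is at least $1/27$ times the number of such indices. ∎

### S6. Proof of Theorem 3

Write $k=k_\eta$, and let $P_N$ denote the sample average. The assumptions imply $\eta\le1$. By a union bound, with probability at least $1-\nu$,
$$\max_sb_s\le B:=\eta\log(K/\nu)\le1.$$

*Sparsity.* The objective in (2) is the maximum over $d\in[0,1]^N$ of
$$\Lambda(\rho,d)=\sum_s\rho_s\{P_N(\widehat g_sd)-(1-\delta)b_s\}.$$
By the minimax theorem, any solution $\widehat\rho$ is part of a saddle point $(\widehat\rho,\widetilde d)$. Consequently, $\widetilde d_i=\widehat d(X_i)$ whenever $\widehat f_{\widehat\rho}(X_i)\ne0$. The pooled term is common to all sources, so $\widehat\rho$ is supported on the minimizers of $P_N(\widehat C_s\widetilde d)-b_s$.

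Apply Lemma 1 conditionally on the sample, with $u_s=N^{-1/2}(\widehat C_s(X_i))_{i\le N}$. The lemma is uniform in $v$, so we may take $v=N^{-1/2}\widetilde d$. Outside a further event of probability $\nu$, this gives $\|\widehat\rho\|_0\le k$.

*Uniform convergence.* Consider the functions $\widehat g_s\mathbb I(\widehat f_\rho>0)$, $\mathbb I(\widehat f_\rho>0)$ and $\mathbb I(\widehat f_\rho<0)$, for $s\le K$ and $\|\rho\|_0\le k$. The scores lie in at most $K^k$ linear spaces of dimension at most $k$. The positivity sets of each such space have VC dimension at most $k$. By Sauer's lemma, the functions produce at most $(K+2)K^k(N+1)^k$ vectors on any $N$ points.

Symmetrization, the finite-class maximal inequality and the bounded differences inequality now show that, with probability at least $1-\nu$, all their sample averages are within
$$\zeta=c'\sqrt{k\log(KN)/N}$$
of their expectations. Here $c'$ is absolute, and we used $k\ge\log(1/\nu)$. By (C4), it follows that $P_N\mathbb I(\widehat f_{\widehat\rho}=0)\le2\zeta$.

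*Value.* On the intersection of the three events, for every $s$,
$$E(g_s\widehat d)\ge P_N(\widehat g_s\widehat d)-\Delta-\zeta\ge P_N(\widehat g_s\widetilde d)-\Delta-3\zeta.$$
Since $b_s\ge0$, the saddle point property gives
$$P_N(\widehat g_s\widetilde d)\ge\Lambda(\widehat\rho,\widetilde d)\ge P_N(\widehat f_{\widehat\rho})_+-(1-\delta)B.$$
Finally, because $(\widehat f_{\widehat\rho})_+=\sum_s\widehat\rho_s\widehat g_s\widehat d$,
$$P_N(\widehat f_{\widehat\rho})_+\ge E(\widehat f_{\widehat\rho})_+-\zeta\ge G(\widehat\rho)-\Delta-\zeta\ge V^*-\Delta-\zeta.$$
Combining the three displays yields $V^*-V(\widehat d)\le(1-\delta)B+2\Delta+4\zeta$. ∎
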